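# Let sleeping genes lie

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor has long-term memory if it pays the cost of finding a good model only once, however often that model falls out of favor and returns. Mixing Past Posteriors has this property, and Koolen, Adamskiy and Warmuth explained it as Bayes on sleeping models. They asked whether sex and recessive genes admit the same explanation. We show that they do. For an essential diploid gene whose copies can be switched off and on again, Mendel's laws are exactly Mixing Past Posteriors, at any strength of selection. A sexual population of polynomial size attains the minimax regret against recurring models, up to a constant factor.

We then show that this memory is due to sex. There is one environment in which every clonal population with blind mutation relearns almost everything at each switch, unless its size is nearly exponential in the number of recurring models. This holds even if its members keep all their ancestors' genes and can sense which is best. In the diploid model itself, a small fraction of cloning destroys the memory, and so does dominance that cannot change.

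## 1 Introduction

We consider a population that lives through generations $t=1,\dots,T$. One of its genes comes in types $m=1,\dots,M$. The environment assigns fitnesses $x_t(m)\ge0$ to the types, not all zero, and may change arbitrarily over time. Let $F_t$ be the mean fitness of the population. A *partition model* is a sequence of types $\hat m_1,\dots,\hat m_T$. We write $B$ for its number of constant segments and $N\le B$ for its number of distinct types. The *regret* of the population is

$$\mathcal R:=\sum_{t=1}^T\ln x_t(\hat m_t)-\sum_{t=1}^T\ln F_t .$$

If types are models and $x_t(m)=P(y_t|y_{<t},m)$, this is regret under log loss. In genetics it is the cumulative load, or cost of selection [Hal57, M+22].

Selection among haploid clones is Bayes' rule (see [Sha09]). Adding mutation gives Fixed Share [HW98], which pays about $\ln M$ in every segment. When a few types keep returning, much less is needed. For $2\le N\le M/2$, the minimax regret against at most $N$ types and $B$ segments has order

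$$N\ln\frac MN+B\ln\frac{NT}B. \tag{1}$$

Here $\ln M$ is paid once per type, which is what we mean by *long-term memory*. Bousquet and Warmuth [BW02] achieved this efficiently by Mixing Past Posteriors (MPP). Koolen, Adamskiy and Warmuth [KAW12] showed that MPP is Bayes on *specialists*, which are models that may sleep. They singled out as their deep question whether Nature's updates are of this kind, and named sex and the recessive/dominant mechanism as candidates.

The idea that genes are stored for later use is an old one, in biology [HYC83, HAT90] and in genetic algorithms [GS87, LHR98]. Its support comes from simulations and from analyses of particular scenarios, such as [BCN18]. The known worst-case guarantees identify sexual reproduction with multiplicative weights [CLPV14, MP15]. They compare with one fixed allele, and asexual selection satisfies such bounds too. Advantages of recombination have been shown for fixed targets, by proof [JW05, Kan11] and by simulation [EHS17]. None of these results gives a bound like (1).

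We answer the question of [KAW12] and prove a converse.

- **Mendel's laws are MPP.** Under random mating, a silenced allele is carried by a randomly chosen working allele. It therefore reproduces at the average rate of the working alleles, as a sleeping specialist should (Theorems 2 and 3).
- **A sexual population of polynomial size has long-term memory.** With $M^2\,\mathrm{poly}(NT/B)\ln(MT)$ individuals, the regret is within a constant factor of (1) in every environment (Theorem 4).
- **Clones need nearly exponential size.** For horizons up to a small power of $M$, every clonal population of size $M^{o(N/\log^2T)}$ can be forced to pay nearly $B\ln M$ (Theorem 5).
- **Sex must be nearly obligate, and dominance must be able to change.** Otherwise the diploid population pays $\Omega(B\ln M)$, even at infinite size (Theorems 8 and 9).

We do not improve the constants of the best prediction algorithms [KAW12, RH21]. The point is that long-term memory separates sexual from asexual reproduction, which regret against a fixed allele does not. With sex, individuals that carry two genes each can jointly remember many types. Without it, unlimited storage inside the individual does not suffice.

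## 2 Bayes and Specialists

**Specialists** A specialist has a type and is either awake or asleep in each round. Bayes starts from a prior $\mathcal P$ on specialists. In round $t$ it earns $\mathrm{Pred}_t$, the posterior average of $x_t$ over the awake specialists. It then multiplies the weight of each awake specialist of type $m$ by $x_t(m)/\mathrm{Pred}_t$ and leaves the other weights alone. We write $\triangle$ for relative entropy.

**Theorem 1** ([FSSW97]; [KAW12, Theorem 1]). *For every distribution $U$ on specialists $i$, with types $m(i)$,*

$$\mathbb E_{i\sim U}\sum_{t\le T:\ i\text{ awake}}\ln\frac{x_t(m(i))}{\mathrm{Pred}_t}\le\triangle(U\|\mathcal P).$$

**Mixing Past Posteriors** MPP keeps a distribution $A_t$ on types and earns $\sum_mA_t(m)x_t(m)$. Its posterior is $A_t^+(m)\propto A_t(m)x_t(m)$. The next distribution $A_{t+1}$ is a mixture of the uniform distribution and $A_1^+,\dots,A_t^+$, with coefficients that do not depend on the data.

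## 3 Sexual populations

We use the standard one-locus diploid Wright–Fisher model [CK70]. Working variants of the gene act additively. Loss of function is recessive and reversible.

**Construction** An *allele* is a type together with a status, $\mathsf{on}$ or $\mathsf{off}$. An individual has two alleles. Its fitness is the average of $x_t$ over those of its alleles that are on. If both are off, its fitness is some value $z_t$ with $0\le z_t\le\min_mx_t(m)$. The gene is *essential* if $z_t=0$ for all $t$.

---

**Algorithm 1** A Mendelian population

---

**Input:** size $K$, rates $u,v,\mu$, and $q_1\in(0,1)$.

Initialize the gamete pool to $p_1(\mathsf{off},m):=q_1/M$ and $p_1(\mathsf{on},m):=(1-q_1)/M$.

**For** $t=1,2,\dots$

1. Form $K$ individuals, each from two independent draws from $p_t$. Their average fitness is $F_t$.
2. Choose an individual in proportion to fitness, and one of its two alleles uniformly. Call the law of this allele $\tilde p_t$.
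3. If the allele is on, switch it off with probability $u$. If it is off, switch it on with probability $v$.
4. With probability $\mu$, replace it by a fresh draw from $p_1$. Call the resulting law $p_{t+1}$.

---

Let $q_t:=\sum_mp_t(\mathsf{off},m)$ and $X_t:=\sum_mp_t(\mathsf{on},m)x_t(m)$. In an infinite population the pairs have frequencies exactly $p_t\otimes p_t$. Averaging over the partner of an allele then gives

$$
\begin{aligned}
F_t&=(1+q_t)X_t+q_t^2z_t,\\
\tilde p_t(\mathsf{on},m)&=p_t(\mathsf{on},m)\,\frac{(1+q_t)x_t(m)+X_t}{2F_t},\\
\tilde p_t(\mathsf{off},m)&=p_t(\mathsf{off},m)\,\frac{X_t+q_tz_t}{F_t}.
\end{aligned}\tag{2}
$$

### 3.1 A circadian prior equivalent to Mendel's laws

In this subsection the population is infinite, the gene is essential, $\mu=0$ and $0<u,v\le1/4$. We start at mutation–selection balance, meaning that $q_1$ is the positive root $q$ of $q^2+vq=u$. Thus $q\le\sqrt u$. Put

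$$\eta:=\frac{1+q}2,\qquad\alpha:=\frac{vq}{1-q^2},\qquad\beta:=\frac{u}{q(1+q)}.$$

We define a prior on specialists, whose wake/sleep patterns are called *circadians* in [KAW12]. The type is uniform. Independently, a status sequence $\xi_1,\xi_2,\dots$ follows the stationary Markov chain that moves from on to off with probability $\alpha$, and back with probability $\beta$. A specialist that is off sleeps. A specialist that is on is awake with probability $\eta$, independently in each round.

**Theorem 2.** *Let $A_t$ be the distribution of types among the alleles of $p_t$ that are on. Then $A_t$ follows an MPP update. Moreover, in every environment, Bayes with the above prior satisfies*

$$\mathrm{Pred}_t=\sum_mA_t(m)x_t(m)=\frac{F_t}{1-q^2}.$$

*Proof.* Let $S_t$ be the distribution of types among the alleles that are off. Suppose $q_t=q$. Then (2) gives the second equality, and also

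$$\tilde p_t(\mathsf{on},\cdot)=\frac{\tilde A_t}{1+q},\qquad\tilde p_t(\mathsf{off},\cdot)=\frac{qS_t}{1+q},\qquad\text{where }\tilde A_t:=(1-\eta)A_t+\eta A_t^+ .$$

The environment has cancelled from the total masses. After switching, $q_{t+1}=(u+(1-v)q)/(1+q)=q$, and normalizing gives

$$A_{t+1}=(1-\alpha)\tilde A_t+\alpha S_t,\qquad S_{t+1}=\beta\tilde A_t+(1-\beta)S_t. \tag{3}$$

Both $A_1$ and $S_1$ are uniform. By induction, $A_{t+1}$ and $S_{t+1}$ are fixed mixtures of the uniform distribution and $A_1^+,\dots,A_t^+$. This is MPP.

Now let $\pi:=\beta/(\alpha+\beta)$. We claim that before round $t$, the Bayesian posterior of $(\xi_t,m)$ is $\pi A_t(m)$ at status on and $(1-\pi)S_t(m)$ at status off. This holds for $t=1$.

If it holds at time $t$, the awake specialists of type $m$ have weight $\eta\pi A_t(m)$, which gives the first equality. The Bayesian update turns $\pi A_t$ into $\pi\tilde A_t$ and does not change $(1-\pi)S_t$. Since $\pi\alpha=(1-\pi)\beta$, one step of the chain then yields $\pi A_{t+1}$ and $(1-\pi)S_{t+1}$, by (3). □

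Both parts of this update were invented separately as algorithms. The step from $A_t$ to $\tilde A_t$ is Soft-Bayes [OLL17], and (3) is the geometric mixing scheme that [RH21] identified with the Markov prior of [KAW12]. We can now follow the analysis of [KAW12].

**Theorem 3.** *In every environment and for every partition model, this population has*

$$\mathcal R\le2N\ln\frac MN+4B\ln\frac2{uv}+2NT(\sqrt u+2v).$$

*Proof.* Let the partition model use the types $m^1,\dots,m^N$, and put $\xi^n_t=\mathsf{on}$ iff $\hat m_t=m^n$. Let $U$ choose $n$ uniformly, take type $m^n$ and statuses $\xi^n_{\le T}$, and draw everything else as the prior does. Theorem 1 gives

$$\eta\sum_t\ln\frac{x_t(\hat m_t)}{\mathrm{Pred}_t}\le N\ln\frac MN-\sum_n\ln\mathcal P(\xi^n_{\le T}).$$

Since $\alpha+\beta\le1$, each initial status has probability at least $\alpha\beta$. Each segment boundary contributes one further factor $\alpha\beta$, and $\alpha\beta\ge uv/2$. There are at most $T$ steps from on to on, each of probability $1-\alpha=\frac{1-u}{1-q^2}$. There are at most $(N-1)T$ steps from off to off, each of probability $1-\beta=\frac{1-v}{1+q}$.

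Using $\eta\ge1/2$ and $F_t=(1-q^2)\mathrm{Pred}_t$, we obtain

$$\mathcal R\le2N\ln\frac MN+2(N+B)\ln\frac2{uv}+2T\ln\frac1{1-u}+2(N-1)T\ln\frac{1+q}{1-v}.$$

Finally $N\le B$, and each of the last two logarithms is at most $\sqrt u+2v$. □

Both theorems extend to many genes whose fitnesses multiply, under any recombination map. Suppose the loci start out independent and mutate independently. Selection keeps the allele pairs at different loci independent, and each pair has a symmetric law. Hence every crossover pattern produces the same product law on gametes. The loci therefore evolve separately, and their regrets add.

### 3.2 Finite populations

In a finite population, sleeping alleles can be lost by drift. Polynomial size is enough to prevent this. The gene no longer needs to be essential.

**Theorem 4.** *Let $0<\rho\le1/8$. Run Algorithm 1 with $u=\rho^2$, $v=2\rho$, $\mu=q_1=\rho$ and*

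$$K\ge27M^2\rho^{-6}\ln(8M^2T/\delta).$$

*The environment may choose $x_t$ and $z_t$ after seeing generation $t$. With probability at least $1-\delta$, simultaneously for all partition models,*

$$\mathcal R\le2N\ln\frac MN+8B\ln\frac1\rho+16\rho NT.$$

*Proof.* Every allele has probability at least $\rho^2/M$ under every $p_t$. Apply the multiplicative Chernoff bound to the $4M^2$ ordered pairs in each generation. With probability at least $1-\delta$, all their frequencies are within factors $1\pm\rho/3$ of $p_t\otimes p_t$. We work on this event.

Write $F_t^\circ$ and $\tilde p_t^\circ$ for the values that (2) would give. Then $F_t\ge(1-\rho/3)F_t^\circ$. Each entry of $\tilde p_t$ is within a factor $\frac{1+\rho/3}{1-\rho/3}\le1+\rho$ of the corresponding entry of $\tilde p^\circ_t$.

Since $z_t\le X_t/(1-q_t)$, we have $F_t^\circ\le X_t/(1-q_t)$. The on alleles have total mass $X_t/F_t^\circ$ under $\tilde p_t^\circ$, so the off alleles have mass at most $q_t$. Because $\rho^2+(1-2\rho)(1+\rho)\rho\le\rho$, induction gives $q_t\le\rho$ for all $t$.

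The same bound on $F_t^\circ$, together with the AM–GM inequality in the middle line of (2), gives

$$\tilde p_t^\circ(\mathsf{off},m)\ge(1-q_t)\,p_t(\mathsf{off},m),\qquad\tilde p_t^\circ(\mathsf{on},m)\ge p_t(\mathsf{on},m)\sqrt{(1-q_t^2)\,x_t(m)/F_t^\circ}.$$

For the actual population it follows that

$$\tilde p_t(\mathsf{off},m)\ge(1-\rho)^2p_t(\mathsf{off},m),\qquad\tilde p_t(\mathsf{on},m)\ge(1-\rho)^2p_t(\mathsf{on},m)\sqrt{x_t(m)/F_t}.$$

Follow the $N$ alleles $(\xi^n_t,m^n)$ from the previous proof. Each starts with probability at least $\rho/M$. In each generation it escapes replacement with probability $1-\rho$, and keeps its status with probability at least $1-2\rho$. The two status changes at a segment boundary contribute $uv\ge\rho^3$. Also $(1-\rho)^3(1-2\rho)\ge1-5\rho\ge e^{-8\rho}$. Exactly one of the $N$ alleles is on at each time, so multiplying these bounds gives

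$$\Big(\frac\rho M\Big)^N\rho^{3(B-1)}e^{-8\rho NT}e^{\mathcal R/2}\le\prod_{n=1}^N\tilde p_T(\xi^n_T,m^n)\le N^{-N}.$$

Take logarithms and use $N\le B$. □

The tuning $\rho=B/(8NT)$ gives

$$\mathcal R\le2N\ln\frac MN+8B\ln\frac{8NT}B+2B,$$

which is (1) up to a constant factor. The choice $\rho=1/(8T)$ gives $2N\ln\frac MN+8B\ln(8T)+2N$ for all $N$ and $B$ at once.

## 4 Populations that forget

### 4.1 Clones of any design

A clone can also carry silent genes, and it could carry many more than two. We now allow clones unlimited storage and arbitrary control over which genes they use.

A *clonal population* has $K$ individuals per generation and evolves as follows.

- Each individual is born with $h$ new genes, whose types are independent and uniform. It *owns* these and all genes owned by its parent.
- An arbitrary randomized *rule* gives individual $i$ a fitness $f_t(i)$ between $0$ and the largest value of $x_t$ on the genes it owns. The mean is $F_t$.
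- Each member of the next generation independently chooses one parent in proportion to fitness. (If $F_t=0$, the regret is infinite, and we let it choose uniformly.)

The rule may be tailored to the environment. It sees the whole genealogy. For every gene born so far, in any individual, it also sees that gene's fitness in each generation from its birth up to and including the current one. It receives no other information about the types of genes. This is the sense in which mutation is *blind*.

Rare mutation, gene duplication, silencing, regulation, sensing and self-fertilization are all special cases. So is the bootstrap particle filter for any prior that draws models uniformly and independently and reuses them without inspecting their identity, such as a Dirichlet process prior.

**Theorem 5.** *Fix $\epsilon\in(0,1]$ and integers $N\ge2$ and $J,\ell,h\ge1$. Put $B=2^JN$ and $T=\ell B$. Suppose $hT\le M^{\epsilon/16}$ and $0\le\lambda\le M^{-1/\ell}$. There are an environment with values in $\{\lambda,1\}$ and a partition model with $N$ types and $B$ segments for which every clonal population of size*

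$$K\le M^{\frac{\epsilon^2N}{64J^2}-2}$$

*has $\mathcal R\ge(1-\epsilon)B\ln M$ with probability at least $1-2/M$.*

The proof builds on the classical observation that good genes in different clones compete with each other [Mul32]. In a fixed environment this only delays adaptation. We make the delay permanent by hiding each recurring type among decoys with lifetimes at every scale.

**Construction** Put $G:=hT$, which bounds the number of genes an individual owns. Put $D:=4\lceil M^{\epsilon/(8J)}\rceil$. Since $8^J=(B/N)^3\le G^3/8$, we have $D^J\le G^3M^{\epsilon/8}/8$. Therefore

$$2G^2BD^{J+1}\le G^9M^{\epsilon/4}\le M,\qquad\kappa:=\frac{2G^2D^J}M\le M^{\epsilon/2-1}. \tag{4}$$

Divide time into $2^J$ *passes*, each made of $N$ segments of length $\ell$. A *window* is a dyadic interval of passes. The windows form a binary tree, and $I^+$ denotes the parent of window $I$.

We define sets of types $C_{I,n}$, for $n=1,\dots,N$, from the root down. At the root they are distinct singletons $\{m^n\}$. Any other $C_{I,n}$ is obtained by adding previously unused types to $C_{I^+,n}$. We add enough to multiply the size by $GD$ if $I$ is a single pass, and by $D$ otherwise. Write $C_I:=\bigcup_nC_{I,n}$.

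For a pass $\tau$ we have $|C_{\tau,n}|=GD^J$. So by (4), the number of used types is at most $BGD^J\le M/(2GD)$.

In segment $n$ of pass $\tau$, the types in $C_{\tau,n}$ have fitness $1$ and all others have fitness $\lambda$. The partition model that cycles through $m^1,\dots,m^N$ always has fitness $1$. Hence $\mathcal R=-\sum_t\ln F_t$.

A gene born during a non-root window $I$ can have fitness $1$ after $I$ in only two ways. Call it *durable* for $I$ if its type lies in $C_{I^+}$. Call it *early* for $I$ if its type is used in the construction but has fitness $\lambda$ throughout $I$. We first show that no lineage collects many genes of either kind.

**Lemma 6.** *Let $Y\ge1$ be an integer. With probability at least $1-2^{J+2}K(4/D)^Y$, the following holds for every non-root window $I$. Each individual in the last generation of $I$ owns fewer than $Y$ genes that are durable for $I$, and fewer than $Y$ that are early for $I$.*

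*Proof.* Draw all randomness in advance: the types of all new genes, the coins of the rule, and one uniform variable per individual for choosing its parent. The *profile* of a type $m$ on $I$ is $(x_t(m))_{t\in I}$.

Condition on the profiles of the genes born during $I$, and on all randomness other than the types of those genes. By blindness, this determines the genealogy up to the end of $I$. The types of the genes born during $I$ are still independent, and each is uniform among the types with its profile. Fix an individual in the last generation of $I$.

At least $M/2$ types have the constant profile $\lambda$, and at most $M/(2GD)$ of them are used. So the individual owns $Y$ or more early genes with probability at most $\binom GY(GD)^{-Y}\le D^{-Y}$.

The set $C_{I,n}$ consists of exactly the types with one particular profile, namely fitness $1$ in segment $n$ of every pass of $I$ and $\lambda$ at the other times. A gene with this profile is therefore durable with probability $|C_{I^+,n}|/|C_{I,n}|$. If $I$ is a single pass, this ratio is $1/(GD)$, and the bound $D^{-Y}$ applies again.

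Otherwise the ratio is $1/D$. A gene born during $I$ has its type in $C_I$ exactly when it is durable for the half of $I$ in which it was born. If the assertion holds for both halves, our individual owns fewer than $2Y$ such genes. This number is determined by the conditioning. When it is below $2Y$, the chance that $Y$ or more of them are durable for $I$ is at most $\binom{2Y}YD^{-Y}\le(4/D)^Y$.

If the assertion fails anywhere, it fails at a single pass or at a window whose halves both satisfy it. Sum the two failure probabilities over the $K$ individuals and the fewer than $2^{J+1}$ windows. □

Different individuals might still remember different types. The next lemma shows that clones cannot pool this knowledge. Its first step is the standard change of measure for particle filters [DM04, ADH10].

**Lemma 7.** *Condition on the entire history before pass $\tau$, including the types of all genes born so far. Suppose that each individual of the preceding generation owns at most $L\le N$ genes with types in $C_\tau$. Then*

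$$\mathbb E\prod_{t\in\tau}F_t\le\kappa^{N-L}.$$

*Proof.* Number the generations of the pass $1,\dots,r$, and condition also on the parents of generation $1$, if any. For $\mathbf i\in\{1,\dots,K\}^r$, let $\mathbb E_{\mathbf i}$ refer to the process in which individual $i_{t+1}$ of generation $t+1$ is forced to have parent $i_t$, for all $t<r$. All other choices are made as usual.

Expand $F_r=\frac1K\sum_if_r(i)$ and split each term according to the line of ancestors of $i$. In the original process, $i_{t+1}$ chooses $i_t$ with conditional probability $f_t(i_t)/(KF_t)$, independently of the other choices in that generation. The factors $F_t$ cancel, and histories with some $F_t=0$ contribute nothing to either side. Thus

$$\mathbb E\prod_{t=1}^rF_t=K^{-r}\sum_{\mathbf i}\mathbb E_{\mathbf i}\prod_{t=1}^rf_t(i_t).$$

Fix $\mathbf i$. Let $V$ be the set of $n$ such that no gene inherited from before the pass along this line has its type in $C_{\tau,n}$. Then $|V|\ge N-L$. Under $\mathbb E_{\mathbf i}$, the line acquires at most $G$ new genes, with independent uniform types. Say that $n\in V$ is *hit* if one of them has its type in $C_{\tau,n}$.

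If $n\in V$ is not hit, segment $n$ contributes a factor of at most $\lambda^\ell\le1/M$. Every other segment contributes at most $1$. The sets $C_{\tau,n}$ are disjoint, so different $n$ must be hit by different genes. Hence all elements of a given $H\subseteq V$ are hit with probability at most $(G^2D^J/M)^{|H|}$. It follows that

$$\mathbb E_{\mathbf i}\prod_tf_t(i_t)\le\sum_{H\subseteq V}\Big(\frac{G^2D^J}M\Big)^{|H|}\Big(\frac1M\Big)^{|V|-|H|}\le\kappa^{|V|}\le\kappa^{N-L}.\qquad\square$$

*Proof of Theorem 5.* Take $Y:=\lceil\epsilon N/(8J)\rceil$ and $L:=2J(Y-1)\le\epsilon N/4$. By the bound on $K$, the event of Lemma 6 fails with probability at most $2^{J+2}/M^2\le1/M$.

Let $E_\tau$ be the event that the hypothesis of Lemma 7 holds before pass $\tau$. It holds vacuously for the first pass. The time before any other pass $\tau$ splits into at most $J$ non-root windows. Consider a gene born in one of them, say $I$, whose type lies in $C_\tau$. That type was introduced at a window containing $\tau$, and this window either strictly contains $I$ or is disjoint from it. So the gene is durable or early for $I$. Hence the event of Lemma 6 implies all the $E_\tau$.

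Applying Lemma 7 one pass at a time gives

$$\mathbb E\Big[\prod_\tau\mathbf 1_{E_\tau}\prod_{t=1}^TF_t\Big]\le\kappa^{2^J(N-L)}.$$

By Markov's inequality and (4), with probability at least $1-2/M$,

$$\mathcal R\ge(1-\epsilon/4)(1-\epsilon/2)B\ln M-\ln M.$$

Since $K\ge1$ forces $\epsilon B\ge\epsilon N\ge128$, this is at least $(1-\epsilon)B\ln M$. □

For example, take $N=\lceil\ln^3M\rceil$ and $\ell=\lceil\ln^2M\rceil$, with weak selection $\lambda=1-1/\ln M$. Let the number of passes be at least $\ln M$, with $hT=M^{o(1)}$. A Mendelian population of size $M^2\,\mathrm{polylog}\,M$ pays $O(\ln\ln M)$ per segment. Every clonal population of size up to $M^{\ln M}$ pays $(1-o(1))\ln M$ per segment.

The exponent in Theorem 5 is right up to the factor $O(J^2/\epsilon^2)$. Let each clone use $N$ genes and a pointer to the expressed one. With probability $1/T$ it redraws everything, and with probability $1/T$ only the pointer. As in Theorem 4, $M^N\mathrm{poly}(T,N\ln M)$ individuals keep the frequencies of all $NM^N$ states within factors $1\pm1/T$ of their conditional expectations. Following the state of the comparator gives regret $N\ln M+B\ln(NT)+O(1)$.

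Particle filters are known to approximate posteriors badly in high dimension [BLB08] and to degenerate when parameters are static [C+10]. Theorem 5 bounds their predictive loss, and does so for all the priors described above at once.

### 4.2 A little cloning, or fixed dominance

We return to infinite Mendelian populations with an essential gene. Suppose that from generation $2$ on, a fraction $c>0$ of the individuals are clones, which inherit both alleles of one parent. The others arise by random mating. In both cases each allele independently undergoes steps 3 and 4 of Algorithm 1.

**Theorem 8.** *Let $2\le N\le M/2$ and let $T=B$ be a multiple of $N$. Let $\hat m_t$ cycle through $N$ types, and let $x_t$ be the indicator of $\hat m_t$. For all rates $u,v,\mu$,*

$$\mathcal R\ge\Big(1-\frac{2+(2/c)\ln M}N\Big)B\ln\frac M{2N}.$$

*Proof.* We may assume that all $F_t>0$. List the alleles of a random individual of generation $t$ in random order as $(g,g')$. Let $E$ be the event $g=(\mathsf{on},\hat m_t)$. Let $\omega$ be $1$ if $g'$ is on and $2$ if it is off. Then $F_t=\mathbb E[\omega\mathbf 1_E]$.

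A parent chosen by fitness consists of $(\mathsf{on},\hat m_t)$ and a second allele, whose law is that of $g'$ reweighted by $\omega\mathbf 1_E$. Let $\psi_t(j)$ be the probability that this second allele has type $j$. Since $1\le\omega\le2$,

$$F_t\le2\Pr(E),\qquad\psi_t(j)\le2\Pr(g'\text{ has type }j\mid E).$$

For $t\ge2$, let $\phi_t$ be the probability given $E$ that $g$ is not a fresh draw. The law of $g$ and of its freshness is the same under both modes of reproduction. So given $E$, with probability $c\phi_t$ the individual is a clone and $g$ is inherited. In that case $g$ comes from the parent's second allele, and $g'$ comes from $(\mathsf{on},\hat m_{t-1})$. In the remaining cases the source of $g'$ is a uniformly chosen allele of a parent, unaffected by conditioning on $E$. Allowing for a fresh $g'$, we get

$$\psi_t(j)\le(1-c\phi_t)\,\psi_{t-1}(j)+\frac2M\qquad\text{for }j\ne\hat m_{t-1}. \tag{5}$$

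The bound $F_t\le2\Pr(E)$ gives both $(1-\phi_t)F_t\le2/M$ and $F_t\le\psi_{t-1}(\hat m_t)+2/M$.

Consider one cycle of $N$ generations and discard its first generation. If $\phi_t<1/2$, then $F_t\le4/M\le2N/M$. If at least $(2/c)\ln M$ of the remaining generations before $t$ had $\phi\ge1/2$, then (5) gives $\psi_{t-1}(\hat m_t)\le(1+2(N-2))/M$, and again $F_t\le2N/M$. So at most $2+(2/c)\ln M$ generations per cycle have $F_t>2N/M$, and these have $F_t\le1$. □

For $N=\lceil\ln^3M\rceil$ and $B\ge N\ln M$, a cloning rate of $1/\ln M$ thus raises the cost per segment from $O(\ln\ln M)$ to $(1-o(1))\ln M$.

Finally, suppose that dominance is a fixed property of the types. There are $M$ alleles, and the pair $(i,j)$ has fitness $d_{ij}x_t(i)+d_{ji}x_t(j)$, where $d_{ij}\ge0$ and $d_{ij}+d_{ji}=1$. The population is infinite and mates at random. Each allele is redrawn uniformly with probability $\mu\le1/2$. Experiments suggested that such schemes adapt poorly [LHR98].

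**Theorem 9.** *For every such scheme and every $B\ge2$, there are an environment and a partition model with $N=2$ and $B$ segments of length $2+\lceil8\ln M\rceil$ for which $\mathcal R\ge\lfloor B/2\rfloor\ln(M/10)$.*

*Proof.* Choose $i\ne j$ with $d_{ji}\le1/2$. Let the segments alternate between $j$ and $i$, starting with $j$, and let $x_t$ be the indicator of the current type. In a $j$-segment put $e:=\sum_{m\ne j}p(m)d_{jm}\le1-p(j)$. Then

$$F=p(j)(p(j)+2e),\qquad\tilde p(j)=\frac{p(j)+e}{p(j)+2e}\ge\frac1{2-p(j)},\qquad\tilde p(i)\le\frac{p(i)}{2p(j)}.$$

So $p(j)\ge1/4$ from the second generation of the segment on, and $p(j)\ge\frac47(1-\mu)$ from the third on. From then on $p_{t+1}(i)\le\frac78p_t(i)+\frac1{2M}$. Each $i$-segment therefore starts with $p(i)\le5/M$, and hence with $F\le2p(i)\le10/M$. In all other generations $F\le1$. □

## 5 Discussion

Sex with recessive genes is a Bayesian update of sleeping specialists, as [KAW12] suspected, provided that genes can move between the dominant and the recessive state. Random mating makes a sleeping gene share the fate of the whole population. In a clone it shares the fate of one lineage, and Theorem 5 shows that no internal machinery makes up for this.

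Our model is idealized. It assumes complete recessivity, additive working alleles, and a population large enough to contain every pair of alleles. The lower bounds concern worst-case environments in which every individual faces selection. A seed bank, where whole individuals sleep, lies outside that model. Also, regret compares the growth of separate populations, and it does not tell us whether a gene for sex would invade.

Several questions remain. Can the factor $J^2$ in Theorem 5 be reduced, and what happens when mutation may depend on the identity of a gene? Does Theorem 4 extend to many loci with a population polynomial in their number? Finally, recombination breaks up stored combinations of genes [HO26]. Which interacting combinations can a sexual population still remember?

## References

[ADH10] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 72, 2010.

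[BCN18] A. Bovier, L. Coquille, and R. Neukirch. The recovery of a recessive allele in a Mendelian diploid model. *J. Mathematical Biology*, 77, 2018.

[BLB08] P. Bickel, B. Li, and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.

[BW02] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3, 2002.

[C+10] N. Chopin et al. On particle learning. arXiv:1006.0554, 2010.

[CK70] J. F. Crow and M. Kimura. *An Introduction to Population Genetics Theory*. Harper and Row, 1970.

[CLPV14] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani. Algorithms, games, and evolution. *PNAS*, 111, 2014.

[DM04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[EHS17] O. Edhan, Z. Hellman, and D. Sherill-Rofe. Sex with no regrets: How sexual reproduction uses a no regret learning algorithm for evolutionary advantage. *J. Theoretical Biology*, 426, 2017.

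[FSSW97] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[GS87] D. E. Goldberg and R. E. Smith. Nonstationary function optimization using genetic algorithms with dominance and diploidy. In *ICGA*, 1987.

[Hal57] J. B. S. Haldane. The cost of natural selection. *J. Genetics*, 55, 1957.

[HAT90] W. D. Hamilton, R. Axelrod, and R. Tanese. Sexual reproduction as an adaptation to resist parasites (a review). *PNAS*, 87, 1990.

[HO26] J. Huang and Y. Ou. What makes a redundant representation remember? Lineage isolation, not masking. arXiv:2609.05304, 2026.

[HW98] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[HYC83] B. G. Hall, S. Yokoyama, and D. H. Calhoun. Role of cryptic genes in microbial evolution. *Molecular Biology and Evolution*, 1, 1983.

[JW05] T. Jansen and I. Wegener. Real royal road functions: where crossover provably is essential. *Discrete Applied Mathematics*, 149, 2005.

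[Kan11] V. Kanade. Evolution with recombination. In *FOCS*, 2011.

[KAW12] W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *NIPS*, 2012.

[LHR98] J. Lewis, E. Hart, and G. Ritchie. A comparison of dominance mechanisms and simple mutation on non-stationary problems. In *PPSN V*, 1998.

[M+22] R. S. McGee, O. Kosterlitz, A. Kaznatcheev, B. Kerr, and C. T. Bergstrom. The cost of information acquisition by natural selection. bioRxiv, 2022.

[MP15] R. Meir and D. Parkes. On sex, evolution, and the multiplicative weights update algorithm. In *AAMAS*, 2015.

[Mul32] H. J. Muller. Some genetic aspects of sex. *American Naturalist*, 66, 1932.

[OLL17] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT*, 2017.

[RH21] J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. In *NeurIPS*, 2021.

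[Sha09] C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic J. Statistics*, 3, 2009.
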